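# Regular Languages with Small NFAs on Both Sides Are Polynomial-Time Predictable with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under standard cryptographic assumptions, nondeterministic finite automata (NFAs) cannot be predicted in polynomial time, even with membership queries. We show that this hardness disappears when the complement of the target also has a small NFA. Under every distribution, a regular language can be predicted from random examples and membership queries in time polynomial in the example length, the inverse error, and the total size of NFAs for the language and its complement. The best earlier bound that we know is quasi-polynomial. The result extends to nondeterministic tree automata and parenthesis grammars. The algorithm rests on a semidefinite program related to the Lovász theta function, and its hypothesis is not an NFA. In contrast, linear grammars with linear complements remain hard under the same cryptographic assumptions.

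## 1 Introduction

A prediction algorithm receives classified examples drawn from an unknown distribution and then guesses the class of a fresh example. Its task can become much easier if it may first ask *membership queries* about examples of its own choice.

Finite automata show both the power and the limits of such queries. Deterministic finite automata (DFAs) are hard to predict without them [16] and easy with them [2]. NFAs, and even finite unions of DFAs, stay hard with them [3]. These negative results use the *cryptographic assumptions* that RSA inversion, quadratic residuosity and the factoring of Blum integers are intractable. See [4] for recent negative results on regular expressions.

Hirata, Sakamoto and Arimura [14] compiled a catalog of reductions that carry hardness to many restricted context-free grammars (CFGs), including right-linear, linear and parenthesis grammars. They concluded that efficient prediction may require determinism.

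A deterministic device certifies both membership and nonmembership, whereas a nondeterministic one certifies only membership. We ask whether having both kinds of certificates is already enough. For a class $\mathcal L$, its *two-sided* version $\mathcal L^\pm$ represents a language by a pair of members of $\mathcal L$, one for the language and one for its complement. The learner sees neither of them. Up to a constant factor in size, two-sided NFAs are the *self-verifying automata* of [10].

Three earlier results bear on this question.

- Bshouty [9] learns a Boolean function in time polynomial in its DNF and CNF sizes. This settles two-sided DNF formulas, but does not cover even the parity language.
- Angluin's algorithm [2] and its NFA variant [8] have bounds polynomial in the size of the minimal DFA. That size can be exponential in the size $s$ of a two-sided NFA [15].
- Multiplicity automata are learnable in time polynomial in the rank of the Hankel matrix [6]. By a theorem of Aho, Ullman and Yannakakis [1], this rank is $s^{O(\log s)}$ for a two-sided NFA. This gives the best earlier bound that we know. The rank can be superpolynomial in $s$ over every field (Proposition 1).

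We obtain the following results, summarized in Fig. 1.

1. Two-sided NFAs are polynomial-time predictable with membership queries. So are two-sided unions of DFAs, right-linear grammars and left-linear grammars.
2. The same holds for two-sided nondeterministic tree automata. It also holds for two-sided parenthesis grammars, where the complement is taken among the well-formed words of some arity bound.
3. The target need not be given by automata at all. It suffices that, at every cut, its communication matrix can be covered by polynomially many monochromatic rectangles.
4. Under the cryptographic assumptions, two-sided linear grammars are not polynomial-time predictable with membership queries, even if both grammars are sequential.

| Class $\mathcal L$ | $\mathcal L$ itself | $\mathcal L^\pm$ |
|---|---|---|
| NFAs, unions of DFAs, right- and left-linear grammars | hard [3, 14] | predictable (Theorem 3) |
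| parenthesis grammars | hard [14] | predictable (Theorem 4) |
| linear grammars, $k$-bounded CFGs ($k\ge1$) | hard [14] | hard (Theorem 5) |
| sequential CFGs | at least as hard as DNF [14] | hard (Theorem 5) |

**Fig. 1.** Polynomial-time prediction with membership queries. "Hard" is under the cryptographic assumptions.

The positive results concern prediction and PAC learning. We do not obtain exact learning with equivalence queries.

The algorithm never looks for the states of the two automata. It cuts $N$ words at the same place and queries the words obtained by exchanging their parts. The answers define a graph in which the positive words form a few cliques and the negative words form a few independent sets. A semidefinite program then recovers all but $O(s^2)$ of the $N$ classes from the graph alone, without finding the cliques. Boosting turns this into a rule that computes all required entries of the communication matrix from a few rows and columns. Finally, we chain such rules along the input.

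## 2 Preliminaries

We fix a nonempty finite alphabet $\Sigma$. The reversal of a word $w$ is written $w^R$. We use the following kinds of CFGs, where $A,B$ are nonterminals and $u,v\in\Sigma^*$.

- A *linear* grammar has productions $A\to uBv$ and $A\to u$. It is *right-linear* (*left-linear*) if $v$ (respectively $u$) is empty in every production of the first form.
- A *$k$-bounded* CFG has at most $k$ nonterminals on each right-hand side.
- A CFG is *sequential* if its nonterminals can be ordered so that no production for $A$ contains a nonterminal earlier than $A$.
- A *parenthesis grammar* has productions $A\to[\alpha]$, where the brackets are two extra terminals that do not occur in $\alpha$.

A word is *well-formed* if it is $[w_1\cdots w_k]$ with $k\ge0$, where each *item* $w_i$ is a letter of $\Sigma$ or a well-formed word. Let $W_d$ be the set of well-formed words in which every pair of brackets has at most $d$ items.

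A *tree* is a letter or a pair $(t_1\,t_2)$ of trees. Its size $|t|$ is its number of leaves. A *context* $c$ is a tree in which exactly one leaf is replaced by a hole $\square$, and $c[t]$ is the result of filling the hole with $t$. A *nondeterministic tree automaton* (NTA) has a finite set of states, a set of accepting states, and rules $a\to q$ and $(q_1\,q_2)\to q$. It accepts the trees that can be rewritten to an accepting state.

Let $H:X\times Y\to\{0,1\}$ be a matrix. A *rectangle* is a set $X'\times Y'$ with $X'\subseteq X$ and $Y'\subseteq Y$. It is *monochromatic* if $H$ is constant on it. We call $H$ *$s$-coverable* if $X\times Y$ is a union of at most $s$ monochromatic rectangles, which may overlap.

We identify a set $L$ with its characteristic function. For a set $L$ of trees and $1\le\ell\le n$, let $H_\ell$ be the matrix
$$H_\ell(c,t)=L(c[t]),$$
whose rows are the contexts with at most $n-\ell$ letters and whose columns are the trees of size $\ell$. We call $L$ *$(n,s)$-coverable* if $H_1,\dots,H_n$ are all $s$-coverable.

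**Lemma 1.** If a set $L$ of trees and its complement are accepted by NTAs with $s$ states in total, then $L$ is $(n,s)$-coverable for every $n$.

*Proof.* Let $q$ be a state of either NTA. Take the contexts that this NTA accepts when $q$ is put in the hole, and the trees that it can rewrite to $q$. They form a monochromatic rectangle. Every $c[t]$ has an accepting run in one of the two NTAs, and $(c,t)$ lies in the rectangle of the state that this run assigns to $t$. ∎

## 3 Prediction with Membership Queries

We use the model of Pitt and Warmuth [19], as extended by Angluin and Kharitonov [3]. It applies to trees as well as to words. We write $L(u)$ for the language represented by $u$.

**Definition 1 (Angluin & Kharitonov [3]).** A *pwm-algorithm* is a randomized algorithm that receives a bound $n$ on the size of examples, a bound $s$ on the size of the target representation, and $\varepsilon>0$. It may ask whether any example belongs to the target. It may also draw classified examples from an unknown distribution $D$ on the examples of size at most $n$. It then receives one unclassified example drawn from $D$ and guesses its class without further queries.

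A class is *polynomial-time predictable with membership queries* if some pwm-algorithm, for every target and every $D$, runs in time polynomial in $n$, $s$ and $1/\varepsilon$ and errs with probability at most $\varepsilon$.

**Definition 2.** A representation in the *two-sided class* $\mathcal L^\pm$ is a pair $(u,u')$ of representations in $\mathcal L$ whose languages are complementary. It represents $L(u)$ and has size $|u|+|u'|$.

For parenthesis grammars, which generate only well-formed words, "complementary" means that the two languages partition $W_d$ for some $d$.

**Definition 3 (Angluin & Kharitonov [3]).** We write $\mathcal L_1\trianglelefteq_{\rm pwm}\mathcal L_2$ if there are mappings $f,g,h$, which also take $n$ and $s$ as arguments, such that the following hold for every $u\in\mathcal L_1$ of size at most $s$.

1. The representation $g(u)\in\mathcal L_2$ has size polynomial in $n$ and $s$.
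2. For every example $e$ of size at most $n$, we have $e\in L(u)$ iff $f(e)\in L(g(u))$.
3. For every example $e'$ for $\mathcal L_2$, the value $h(e')$ is $\top$, $\bot$ or an example $e$ for $\mathcal L_1$. In the first case $e'\in L(g(u))$, in the second $e'\notin L(g(u))$, and in the third $e'\in L(g(u))$ iff $e\in L(u)$.
4. The mappings $f$ and $h$ are computable in time polynomial in $n$, $s$ and the size of the example.

**Theorem 1 (Angluin & Kharitonov [3]).**

1. If $\mathcal L_1\trianglelefteq_{\rm pwm}\mathcal L_2$ and $\mathcal L_2$ is polynomial-time predictable with membership queries, then so is $\mathcal L_1$.
2. Under the cryptographic assumptions, the class $\mathcal L_{\cup\rm DFA}$ of finite unions of DFAs is not polynomial-time predictable with membership queries.

## 4 Prediction of Coverable Languages

This section proves the theorem from which all our positive results follow.

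**Theorem 2.** There is a pwm-algorithm that, given $n$, $s$ and $\varepsilon$, predicts every $(n,s)$-coverable set of trees with error at most $\varepsilon$, under every distribution on trees of size at most $n$. It runs in time polynomial in $n$, $s$ and $1/\varepsilon$. In particular, $\mathcal L_{\rm NTA}^\pm$ is polynomial-time predictable with membership queries.

### 4.1 Recovering classes from a graph

Let $G$ be a graph on $\{1,\dots,N\}$. We call $b\in\{0,1\}^N$ an *$s$-labeling* of $G$ if the vertices can be partitioned into at most $s$ parts, each of which is a clique with all labels 1 or an independent set with all labels 0. Edges between different parts are arbitrary.

A clique and an independent set share at most one vertex, so two $s$-labelings differ in at most $s^2$ places. Feder, Hell, Klein and Motwani [11] use this observation in algorithms whose exponent depends on $s$. We need an exponent independent of $s$. For this we relax both kinds of parts by the semidefinite constraints underlying the Lovász theta function [13, 17].

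We use one standard fact [13, Section 3.2]. Suppose that a closed convex set $P\subseteq[0,1]^r$ has an exact polynomial-time separation procedure. Given $v>0$, the ellipsoid method runs in time polynomial in the input size and $\log(1/v)$, and it finds a rational point of $P$ whenever the volume of $P$ exceeds $v$.

**Lemma 2.** There is a deterministic algorithm LABEL that, given $G$ and $s$, outputs $\hat b\in\{0,1\}^N$ in time polynomial in $N$ and $s$. The output differs from every $s$-labeling of $G$ in at most $2s(s+1)$ places.

*Proof.* Take variables $x_i\in[0,1]$ for the vertices and $z_{ij}=z_{ji}\in[0,1]$ for the pairs of distinct vertices. Define symmetric matrices $A$ and $B$, indexed by $0,\dots,N$, by
$$A_{00}=B_{00}=s,\qquad A_{0i}=A_{ii}=x_i,\qquad B_{0i}=B_{ii}=1-x_i,$$
and, for distinct vertices $i$ and $j$,
$$(A_{ij},B_{ij})=\begin{cases}(z_{ij},0)&\text{if $i$ and $j$ are adjacent,}\\ (0,z_{ij})&\text{otherwise.}\end{cases}$$
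Put $\delta=1/(N+1)$. Let $P$ be the convex set of all $(x,z)$ for which $A+\delta I$ and $B+\delta I$ are positive semidefinite. Gaussian elimination gives an exact separation procedure for $P$.

First we show that $P$ is large if $G$ has an $s$-labeling $b$. Fix a corresponding partition. Set $x=b$, and set $z_{ij}=1$ if $i$ and $j$ lie in the same part and $z_{ij}=0$ otherwise. Let $Q_1,\dots,Q_k$ be the parts labeled 1. Writing $\mathbf 1_Q$ for the characteristic vector of $Q$ and $e_0$ for the unit vector of index 0, we have
$$A=(s-k)\,e_0e_0^{\mathsf T}+\sum_{j=1}^k(e_0+\mathbf 1_{Q_j})(e_0+\mathbf 1_{Q_j})^{\mathsf T}.$$
So $A$ is positive semidefinite, and by symmetry so is $B$.

Changing every variable by at most $\delta^2$ changes each matrix by at most $(N+1)\delta^2=\delta$ in operator norm. Hence $P$ contains a cube of side $\delta^2$, and the ellipsoid method finds some $(x,z)\in P$ in polynomial time. LABEL outputs $\hat b_i=1$ iff $x_i\ge1/2$. If no point is found, it outputs zeros.

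Now we compare this $x$ with an arbitrary $s$-labeling $b$. Let $Q$ be a part labeled 0, and put $w=\mathbf 1_Q-e_0$. Since $Q$ is independent, $A$ is diagonal on $Q$. Therefore
$$0\le w^{\mathsf T}(A+\delta I)w=s-2\sum_{i\in Q}x_i+\sum_{i\in Q}x_i+\delta(|Q|+1),$$
which gives $\sum_{i\in Q}x_i\le s+1$. For a part $Q$ labeled 1, the same calculation with $B$ gives $\sum_{i\in Q}(1-x_i)\le s+1$.

Summing over the parts, we get $\sum_i|x_i-b_i|\le s(s+1)$. Each $i$ with $\hat b_i\ne b_i$ contributes at least $1/2$ to this sum. ∎

### 4.2 Interpolating a matrix

Let $H:X\times Y\to\{0,1\}$ be a matrix and $E\subseteq X\times Y$ a finite set. An *interpolator for $E$* consists of *support rows* $x_1,\dots,x_p$, *support columns* $y_1,\dots,y_p$, and a Boolean function $\Phi$ such that
$$H(x,y)=\Phi\bigl(H(x_1,y),\dots,H(x_p,y),\;H(x,y_1),\dots,H(x,y_p)\bigr)$$
for every $(x,y)\in E$. Note that no argument of $\Phi$ involves both $x$ and $y$.

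**Lemma 3.** Suppose that $H$ is $s$-coverable. Given $s$, a nonempty set $E$, and queries to the entries of $H$, a randomized algorithm finds an interpolator for $E$ with
$$p\le16s(s+1)\bigl(6\lceil\log_2|E|\rceil+1\bigr).$$
Its expected running time is polynomial in $s$ and the encoding length of $E$. The description length and evaluation time of $\Phi$ are polynomial in $p$.

*Proof.* Put $N=16s(s+1)$. With a sequence of pairs $(x_1,y_1),\dots,(x_N,y_N)$, associate the graph in which $i<j$ are adjacent iff $H(x_i,y_j)=1$.

Fix a cover of $H$, and assign each $i$ to one rectangle containing $(x_i,y_i)$. If $i$ and $j$ are assigned to the same rectangle, then it also contains $(x_i,y_j)$. Thus $b_i=H(x_i,y_i)$ is an $s$-labeling of the graph. By Lemma 2, LABEL recovers all but at most $N/8$ of these values.

A *rule* consists of an index $i$ and pairs $(x_j,y_j)$ for $j\ne i$. To guess $H(x,y)$, the rule inserts $(x,y)$ at position $i$, forms the graph, and returns the $i$th bit of the output of LABEL. The edges not incident with $i$ are stored in the rule. The other edges are given by values of the forms $H(x_j,y)$ and $H(x,y_j)$.

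Let $\mu$ be a distribution on $E$. Choose $i$ uniformly, and choose the pairs of the rule independently from $\mu$. If $(x,y)$ is also drawn from $\mu$, then the completed sequence is independent of $i$. Hence the expected $\mu$-error of the rule is at most $1/8$. By Markov's inequality, the error is at most $1/4$ with probability at least $1/2$. We can compute the error exactly by queries, so we find such a rule in at most two trials on average.

We now boost these rules in the standard way, following Freund's use of boosting for sample compression [12]. Give every element of $E$ weight 1, and perform $T=6\lceil\log_2|E|\rceil+1$ rounds. In each round, find a rule with error at most $1/4$ under the normalized weights, and double the weights of the elements on which it errs.

The final total weight is at most $|E|(5/4)^T$. An element on which most rules err has weight greater than $2^{T/2}$. Since $(4\sqrt2/5)^6>2$, we have $2^{T/2}>|E|(5/4)^T$, so no such element exists. Let $\Phi$ be the majority vote of the $T$ rules. Their $(N-1)T$ pairs supply the support rows and columns. ∎

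### 4.3 The prediction algorithm

*Proof of Theorem 2.* Let $L$ be the target. Draw $m$ examples, where $m$ is fixed below, and let $S$ be the set of all their subtrees. Then $|S|\le2mn$.

For each $\ell\le n$ we construct a set $C_\ell$ of rows of $H_\ell$ that contains the context $\square$. The *profile* of a tree $t$ is the vector
$$\bigl(L(c[t])\bigr)_{c\in C_{|t|}}.$$
The hypothesis computes profiles from the leaves upward and returns the entry for $\square$ at the root.

**Construction.** Initially $C_\ell=\{\square\}$ for every $\ell$. For $\ell=n,n-1,\dots,2$ and $k=1,\dots,\ell-1$, let $S_{\ell,k}$ be the set of trees $(t_1\,t_2)\in S$ with $|t_1|=k$ and $|t_2|=\ell-k$. If this set is nonempty, do the following.

1. By Lemma 3 for $H_k$, find an interpolator $\Pi_{\ell,k}$ for
$$E_{\ell,k}=\bigl\{\bigl(c[(\square\;t_2)],\,t_1\bigr):c\in C_\ell,\ (t_1\,t_2)\in S_{\ell,k}\bigr\}.$$
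Add its support rows to $C_k$, and let $R_{\ell,k}$ be its set of support columns.

2. By Lemma 3 for $H_{\ell-k}$, find an interpolator $\Pi'_{\ell,k}$ for
$$E'_{\ell,k}=\bigl\{\bigl(c[(r\;\square)],\,t_2\bigr):c\in C_\ell,\ r\in R_{\ell,k},\ (t_1\,t_2)\in S_{\ell,k}\bigr\}.$$
Add its support rows to $C_{\ell-k}$, and let $R'_{\ell,k}$ be its set of support columns.

3. Query and store $L(c[(r\;r')])$ for all $c\in C_\ell$, $r\in R_{\ell,k}$ and $r'\in R'_{\ell,k}$.

At the end, query and store the profile of every letter.

The contexts in steps 1 and 2 have at most $n-k$ and $n-(\ell-k)$ letters, respectively, so they are rows of the stated matrices. Only stages with an index larger than $\ell$ add to $C_\ell$. Hence $C_\ell$ is complete before it is used.

**Hypothesis.** Let $t=(t_1\,t_2)$ with $|t|=\ell$ and $|t_1|=k$, and suppose that vectors have been computed for $t_1$ and $t_2$. If $S_{\ell,k}$ is empty, assign the zero vector to $t$. Otherwise, compute the entry for each $c\in C_\ell$ in two steps.

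(a) For every $r\in R_{\ell,k}$, apply $\Pi'_{\ell,k}$ to the pair $(c[(r\;\square)],t_2)$. Its arguments are entries of the vector for $t_2$ and values stored in step 3. The result is a guess for $L(c[(r\;t_2)])$.

(b) Apply $\Pi_{\ell,k}$ to the pair $(c[(\square\;t_2)],t_1)$. Its arguments are entries of the vector for $t_1$ and the guesses from (a). The result is the entry for $c$.

This computation makes no queries.

**Consistency.** We claim that the hypothesis computes the true profile of every $t\in S$. This is clear for letters. Let $t=(t_1\,t_2)\in S$. Then $t_1,t_2\in S$, so by induction their vectors are their true profiles. The pairs in (a) belong to $E'_{\ell,k}$, so all guesses in (a) are correct. The pair in (b) belongs to $E_{\ell,k}$, so (b) returns $L(c[t])$. This proves the claim. In particular, the hypothesis classifies all $m$ examples correctly.

**Size.** A pair $(c,t)$ with $|c[t]|\le n$ can be written as the tree $c[t]$ with two markers around $t$. This takes at most $3n$ symbols, so there are at most $(|\Sigma|+5)^{3n}$ such pairs. By Lemma 3, every interpolator therefore has at most $p=O(s^2n)$ support rows and columns, regardless of $m$ and of the earlier stages.

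At most $2n$ interpolators add rows to any one $C_k$, so $|C_k|\le1+2np$. Each set passed to Lemma 3 has at most $(1+2np)\,p\cdot2mn$ elements. Thus the construction takes expected time polynomial in $n$, $s$ and $m$.

The hypothesis consists of $O(n^2)$ interpolators and the stored answers. It can be evaluated in polynomial time. It can also be encoded by a string of $\beta$ bits, where $\beta$ is a polynomial in $n$ and $s$ that does not depend on $m$.

**Error.** We apply Occam's razor [7]. Take
$$m=\lceil(3/\varepsilon)(\beta+\ln(3/\varepsilon))\rceil.$$
The probability that some $\beta$-bit hypothesis with error above $\varepsilon/3$ agrees with all the examples is at most $2^\beta e^{-m\varepsilon/3}\le\varepsilon/3$.

Abort the construction, and guess 0, if it exceeds $3/\varepsilon$ times the bound on its expected running time. This has probability at most $\varepsilon/3$. The resulting algorithm runs in polynomial time and errs with probability at most $\varepsilon$. The statement on $\mathcal L^\pm_{\rm NTA}$ follows by Lemma 1. ∎

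The algorithm produces an explicit polynomial-time hypothesis. It is therefore also a PAC-learning algorithm with membership queries.

## 5 Predictability of Two-Sided Classes

### 5.1 Regular languages and parenthesis grammars

For $L\subseteq\Sigma^*$ and $0\le\ell\le n$, let $M_\ell$ be the matrix $M_\ell(v,u)=L(uv)$, where $|u|=\ell$ and $|v|\le n-\ell$.

**Theorem 3.** There is a pwm-algorithm that, given $n$, $s$ and $\varepsilon$, predicts with error at most $\varepsilon$ every language whose matrices $M_0,\dots,M_n$ are all $s$-coverable. It runs in time polynomial in $n$, $s$ and $1/\varepsilon$.

In particular, $\mathcal L^\pm_{\rm NFA}$, $\mathcal L^\pm_{\cup\rm DFA}$, $\mathcal L^\pm_{\text{right-linear}}$ and $\mathcal L^\pm_{\text{left-linear}}$ are polynomial-time predictable with membership queries.

*Proof.* Let $\#$ be a new letter. Let $\tau$ map the empty word to $\#$, and put $\tau(ua)=(\tau(u)\;a)$ for $a\in\Sigma$. Examples for $L$ translate into examples for $\tau(L)$. A membership query for $\tau(L)$ is answered with at most one query for $L$.

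Consider the matrices $H_\ell$ of $\tau(L)$ with size bound $n+1$. For $\ell\ge2$, an entry $H_\ell(c,t)$ can be 1 only if $t=\tau(u)$ and $c=(\cdots((\square\;v_1)\;v_2)\cdots v_j)$ for some words $u$ and $v=v_1\cdots v_j$. On these rows and columns, $H_\ell$ is $M_{\ell-1}$. Two zero rectangles cover the other rows and columns.

The matrix $H_1$ has $|\Sigma|+1$ columns, and two rectangles cover each column. Hence $\tau(L)$ is $(n+1,\,s+2|\Sigma|+2)$-coverable, and Theorem 2 applies.

Now suppose that $L$ and its complement have NFAs with $s$ states in total. As in Lemma 1, each state $q$ gives a monochromatic rectangle, formed by the suffixes accepted from $q$ and the prefixes that reach $q$. These rectangles cover every $M_\ell$. The other three formalisms convert to NFAs of polynomial size. ∎

The two sides may use different formalisms, provided that each converts to an NFA of polynomial size. Regular expressions, finite unions of regular pattern languages, and DNF formulas all do. Thus Theorem 3 contains the prediction versions of both Angluin's theorem [2] and Bshouty's theorem [9].

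The next proposition shows that Theorem 3 does not follow from the bounds of [2], [6] or [9]. It combines parity with the list non-equality function of Mehlhorn and Schmidt [18].

**Proposition 1.** For each $k\ge2$ there is a language $L_k\subseteq\{0,1\}^*$ with the following properties.

1. Both $L_k$ and its complement have NFAs with $2^{O(k\log k)}$ states.
2. The Hankel matrix of $L_k$ has rank at least $(2^k-1)^k$ over every field.
3. For $n\ge2k^2$, every DNF formula for $L_k\cap\{0,1\}^n$ has at least $2^{n-2k^2}$ terms.

*Proof.* Write a word of length at least $2k^2$ as $x_1\cdots x_k\,y_1\cdots y_k\,z$, where $|x_i|=|y_i|=k$. It belongs to $L_k$ iff exactly one of two conditions holds: $x_i\ne y_i$ for all $i$, or $z$ has an odd number of ones. Shorter words are excluded.

An NFA certifies the first condition by guessing, for every $i$, a differing position and the bit of $x_i$ there. It certifies the negation by guessing $i$ and the common value of $x_i$ and $y_i$. There are $(2k)^k$ and $k2^k$ guesses, respectively. Counting to $2k^2$ and computing the parity of $z$ gives property 1.

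For empty $z$, the submatrix indexed by $x_1\cdots x_k$ and $y_1\cdots y_k$ is the $k$th Kronecker power of $J-I$, where $J$ is the all-ones matrix of order $2^k$. Since $J-I$ has rank at least $2^k-1$, property 2 follows.

Flipping a bit of $z$ changes membership, so every satisfiable term must fix all of $z$. Every $z$ occurs in a positive word, which gives property 3. ∎

**Theorem 4.** The class $\mathcal L^\pm_{\rm paren}$ of pairs of parenthesis grammars that partition some $W_d$ satisfies $\mathcal L^\pm_{\rm paren}\trianglelefteq_{\rm pwm}\mathcal L^\pm_{\rm NTA}$. Hence it is polynomial-time predictable with membership queries.

*Proof.* We encode items as trees over $\Sigma\cup\{[,]\}$. Put $\sigma(a)=a$ for $a\in\Sigma$. To form $\sigma([w_1\cdots w_k])$, start with the leaf $[$ and pair it successively on the right with $\sigma(w_1),\dots,\sigma(w_k)$ and the leaf $]$. The leaves of $\sigma(w)$ spell $w$.

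Let $f(w)=\sigma(w)$ if $w$ is well-formed, and let $f(w)$ be the single leaf $]$ otherwise. Let $h(t)=w$ if $t=\sigma(w)$ for a well-formed $w$, and let $h(t)=\bot$ otherwise. Both mappings are computable in polynomial time. It remains to give small NTAs for $\sigma(L(G))$ and its complement, where $L(G)$ and $L(G')$ partition $W_d$.

The NTA for $\sigma(L(G))$ has as states the terminals, the nonterminals, and the nonempty proper prefixes of right-hand sides. Each leaf is rewritten to the state of the same name. A prefix $\gamma$ paired with a symbol $X$ is rewritten to $\gamma X$ if this is a proper prefix, and to $A$ if $A\to\gamma X$ is a production. By induction, the trees that reach a nonterminal $A$ are exactly the encodings of the words derived from $A$. The start symbol is the accepting state.

The complement of $\sigma(L(G))$ is the union of $\sigma(L(G'))$ and the complement of $\sigma(W_d)$. The first set has an NTA as above. The second has a deterministic tree automaton with $d+5$ states. These stand for a letter of $\Sigma$, a closing bracket, a completed word, an opening bracket followed by $j$ items ($0\le j\le d$), and an error.

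Finally, $d\le|G|+|G'|$, because some production must generate a pair of brackets with $d$ items. So both NTAs have polynomial size. Theorems 1 and 2 give predictability. ∎

### 5.2 Linear grammars

In the preceding results, the certificates for the two sides follow the same tree. Two linear grammars need not do so, and this restores hardness.

The reduction repeats the example many times, as in [3, 19], and tests the copies by two families of nested comparisons, as in [5]. A faulty word must be assigned to a side that can certify it using only one of the two families. We achieve this by classifying it according to its first fault.

**Theorem 5.** $\mathcal L_{\cup\rm DFA}\trianglelefteq_{\rm pwm}\mathcal L^\pm_{\rm linear}$, and both grammars in the reduction are sequential. Hence, under the cryptographic assumptions, none of the two-sided classes of linear grammars, sequential CFGs and $k$-bounded CFGs ($k\ge1$) is polynomial-time predictable with membership queries.

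*Proof.* Let the target be the union $U$ of the languages of $r\le s$ DFAs, and put $N=sn$. Let $\#$ be a new letter. For $e\in\Sigma^*$ with $|e|\le n$, put $\bar e=e\#^{n-|e|}$.

There is a DFA $M$ of polynomial size that treats a word of length $N$ as $s$ blocks of length $n$ and accepts iff both of the following hold:

- the first block has the form $\bar e$;
- for some $i\le r$, the $i$th DFA accepts the $i$th block with its letters $\#$ deleted.

Thus, for $|u|=n$, the DFA $M$ accepts $u^s$ iff $u=\bar e$ for some $e\in U$.

Write a word of length $2N$ as $xy^R$ with $|x|=|y|=N$. For $1\le p\le N$, consider the conditions
$$A_p:\ x_p=y_p,\qquad\qquad B_p:\ x_{p+n}=y_p,$$
where $B_p$ is regarded as true if $p>N-n$. Order them as $A_1,B_1,A_2,B_2,\dots$. They all hold iff $x=y=u^s$ for some $u$ of length $n$.

Let $K$ consist of the words of length $2N$ for which either the first false condition is some $A_p$, or all conditions hold and $M$ accepts $x$. Define
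$$f(e)=\bar e^{\,s}(\bar e^{\,s})^R,\qquad h(w)=\begin{cases}\top&\text{if $|w|=2N$ and the first false condition is some $A_p$,}\\ e&\text{if $w=f(e)$ with $|e|\le n$,}\\ \bot&\text{otherwise.}\end{cases}$$
These mappings satisfy conditions 2–4 of Definition 3 for $U$ and $K$. It remains to construct the two grammars.

A word of length $2N$ belongs to $K$ iff at least one of the following holds:

(i) for some $p$, the conditions $B_1,\dots,B_{p-1}$ hold and $A_p$ fails;

(ii) all $B_p$ hold and $M$ accepts $x$.

Indeed, every word of $K$ satisfies (i) or (ii). Conversely, under (i) there is a false condition, and the first one is of type $A$. Under (ii), either the same is true, or all conditions hold and $M$ accepts $x$.

By the same reasoning, a word of length $2N$ lies outside $K$ iff at least one of the following holds:

(iii) for some $p$, the conditions $A_1,\dots,A_p$ hold and $B_p$ fails;

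(iv) all $A_p$ hold and $M$ rejects $x$.

In (i) and (iii), split into cases according to $p$ and the two unequal letters. Then each of (i)–(iv) defines a union of polynomially many languages of the form
$$\{\,xy^R:\ |x|=|y|=N,\ \ x_{j+d}=y_j\ \text{for }1\le j\le k,\ \ x\in L(D_1),\ \ y\in L(D_2)\,\}.$$
Here $d=n$ for (i) and (ii), $d=0$ for (iii) and (iv), and $0\le k\le N-d$. The DFAs $D_1$ and $D_2$ have polynomial size.

Such a language has a linear grammar of polynomial size. Its nonterminals are tuples $\langle i,j,q,q'\rangle$, meaning that $x_1\cdots x_i$ and $y_1\cdots y_j$ have been generated and lead $D_1$ and $D_2$ to $q$ and $q'$. The start symbol has $i=j=0$ and the two initial states. Writing $qa$ for a successor state, the productions are
$$\begin{aligned}
\langle i,0,q,q'\rangle&\to a\,\langle i+1,0,qa,q'\rangle&&(i<d),\\
\langle j+d,j,q,q'\rangle&\to a\,\langle j+d+1,j+1,qa,q'b\rangle\,b&&(j<N-d,\ \text{with } a=b\text{ if }j<k),\\
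\langle N,j,q,q'\rangle&\to\langle N,j+1,q,q'b\rangle\,b&&(N-d\le j<N).
\end{aligned}$$
In addition, $\langle N,N,q,q'\rangle$ produces the empty word if both states accept. Ordering the nonterminals by $i+j$ shows that the grammar is sequential.

The words of length different from $2N$ have a sequential right-linear grammar with $2N+2$ nonterminals. Taking unions with a new start symbol gives sequential linear grammars of polynomial size for $K$ and for its complement. Linear grammars are 1-bounded, so Theorem 1 gives all the hardness statements. ∎

## 6 Conclusion

For finite automata on words and on trees, prediction with membership queries does not require determinism or unambiguity. Small nondeterministic automata for the two sides are enough.

Under the cryptographic assumptions, this statement cannot be relaxed in any of three directions. One side is not enough [3]. Membership queries cannot be dropped, since DFAs are two-sided [16]. Automata cannot be replaced by linear grammars, by Theorem 5.

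Two questions are not settled here. The first is whether two-sided NFAs can be learned exactly in polynomial time from equivalence and membership queries. Lemma 3 depends on exchanging the unknown entry with other random entries, and adversarial counterexamples do not allow this. The second is whether deterministic pushdown automata are polynomial-time predictable with membership queries. Their certificates follow a tree that is hidden and depends on the input, so Theorem 2 does not apply to them.
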